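\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Necessary and Sufficient Depth Condition for Posterior Consistency in Pyramid Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pyramid quantile regression puts a prior on non-crossing quantile planes by interpolating between independent quantile pyramids. Its posterior is known to be Hellinger consistent when the depth $M_n\to\infty$ satisfies $2^{M_n}/n\to0$, for bounded and regular true densities, compactly supported centring distributions and absolutely continuous infinite pyramids. We determine exactly which depths give consistency. For $\mathrm{Beta}(a_m,a_m)$ weights at level $m$, the posterior is Hellinger consistent if and only if $\sum_{m\le M_n}(a_m+n2^{-m})^{-1}\to0$. Both implications hold at every linear quantile model whose densities at the pyramid locations have finite Kullback--Leibler divergence from the centring densities. No smoothness or boundedness is needed. The result covers Normal centring with any proper hyperprior, and the piecewise Normal likelihood used in computation. If $\sum_m1/a_m<\infty$, the depth may grow at any speed or be infinite. For the default weights $a_m=2m$, which fall outside the earlier theory, the condition reads $2^{M_n}\le n^{1+o(1)}$.
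\end{abstract}

\section{Introduction}

In the linear quantile regression model of Koenker and Bassett (1978), the $\tau$-th quantile of a real response $Y$ given a covariate $X=x\in\R^P$ is
\[
Q_Y(\tau|x)=\beta_0(\tau)+x'\beta(\tau).
\]
When this holds for all $0<\tau<1$ and the planes do not cross, the coefficient curves determine the conditional distribution of $Y$. There is then a likelihood, and one can ask whether a posterior distribution recovers the conditional density.

Tokdar and Kadane (2012) and Yang and Tokdar (2017) built priors for this model from Gaussian processes. The second paper proves weak consistency under differentiability and tail conditions. Rodrigues, Dortet-Bernadet and Fan (2016) proposed pyramid quantile regression (PQR), which places a quantile pyramid of Hjort and Walker (2009) at each of $P+1$ covariate values. Extending Proposition 7.1 of Hjort and Walker, they obtain Hellinger consistency for depths $M_n\to\infty$ with $2^{M_n}/n\to0$. Pyramids have since been used for nonlinear quantile curves by Rodrigues et al.\ (2017) and An and MacEachern (2023), but we know of no improvement of that consistency theorem, and of no converse. The theorem also leaves out the default version of PQR. Normal centring is excluded by its hypotheses, and so are $\mathrm{Beta}(2m,2m)$ weights, whose infinite pyramid is singular.

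More is known about P\'olya trees, where the partition is fixed and the masses are random. Lavine (1994) described Kullback--Leibler support under a finite divergence condition. Barron, Schervish and Wasserman (1999) proved Hellinger consistency for $a_m=8^m$, and Walker (2004) for polynomially growing $a_m$. Castillo (2017) and Corr\^ea, Stern and Stern (2025) obtained further results from the explicit posterior. A quantile pyramid has no such posterior. Its cells move with the parameter, and in regression they also tilt.

This article has three contributions. First, we replace $2^{M_n}/n\to0$ by a weaker condition that allows more quantile levels than observations, including infinitely many. Second, we show that the new condition is necessary, at each true density under consideration. Third, we reduce the assumptions on the true density to a finite divergence, and we include unbounded centring distributions, hyperpriors and the piecewise Normal likelihood.

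Section 2 fixes notation for pyramids. Section 3 describes the regression model and states the results, Section 4 applies them to particular priors, and Section 5 discusses their scope. The proofs are in the Appendix.

\section{Beta quantile pyramids}

A quantile pyramid is a random increasing function $U$ on $[0,1]$ with $U(0)=0$, $U(1)=1$ and
\[
U(j2^{-m})=(1-V_{mj})\,U((j-1)2^{-m})+V_{mj}\,U((j+1)2^{-m}),\qquad j=1,3,\dots,2^m-1 .
\]
We take the $V_{mj}$ independent and $\mathrm{Beta}(a_m,a_m)$, with $a_0:=\inf_{m\ge1}a_m>0$. The sequence $(a_m)$ need not be monotone. The intervals $((j-1)2^{-m},j2^{-m}]$, $1\le j\le2^m$, are called level-$m$ intervals. The pyramid of depth $M$ stops the recursion at $m=M$ and is linear on each level-$M$ interval. Its slope $u_M(\tau)$ is a product of $M$ independent factors of the form $2V_{mj}$ or $2(1-V_{mj})$, with mean $1$ and variance $1/(2a_m+1)$. Put
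\[
v(L,M)=\sum_{L<m\le M}\frac1{a_m}.
\]

If $v(0,\infty)<\infty$, then almost surely $u_M$ converges in $L^2(0,1)$ to an a.e.\ positive limit, and the infinite pyramid is absolutely continuous (Kraft, 1964; Hjort and Walker, 2009). If $v(0,\infty)=\infty$, Kakutani's theorem on product martingales gives $u_M\to0$ a.e., and there is no density. We allow $M=\infty$ in the first case only.

\section{Regression with quantile pyramids}

\subsection{Model formulation}

Let $x^0,\dots,x^P$ be affinely independent pyramid locations. Let $S$ be their convex hull and $\lambda_0(x),\dots,\lambda_P(x)$ the barycentric coordinates of $x\in S$. Given centring quantile functions $\theta=(H^0,\dots,H^P)$ and independent pyramids $U^0,\dots,U^P$ of depth $M$, the PQR planes are
\begin{equation}\label{model}
Q_x(\tau)=\sum_{p=0}^P\lambda_p(x)Q^p(\tau),\qquad Q^p=H^p\circ U^p .
\end{equation}
The parameter $\theta$ is independent of the pyramids and has a proper hyperprior $\pi$, possibly a point mass. We write $H_x=\sum_p\lambda_p(x)H^p$, and $g^p$ and $g(\cdot|x)$ for the densities with quantile functions $H^p$ and $H_x$. \emph{Normal centring} means $H^p=\mu^p+\sigma^p\Phi^{-1}$ with $\sigma^p>0$. Then $g(\cdot|x)$ is Normal with mean $\mu_x=\sum_p\lambda_p(x)\mu^p$ and standard deviation $\sigma_x=\sum_p\lambda_p(x)\sigma^p$.

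\subsection{Likelihood and posterior}

We treat both likelihoods of Rodrigues et al.\ (2016).
\begin{description}
\item[Likelihood I.] The density $f(\cdot|x)$ has quantile function $Q_x$.
\item[Likelihood II.] The centring is Normal and $M<\infty$. The quantiles $Q_x(j2^{-M})$ cut $\R$ into $2^M$ cells, and on each cell $f(\cdot|x)$ is the multiple of $g(\cdot|x)$ with mass $2^{-M}$.
\end{description}
The second is the piecewise Normal likelihood of their Equation (7), on the dyadic grid.

Let $P_X$ be the law of $X$. Conditional densities are regarded as densities of $(X,Y)$ with respect to $\nu=P_X\otimes\text{Lebesgue}$, and the Hellinger distance $d_H$ and the Kullback--Leibler (KL) divergence $d_{KL}$ are computed accordingly. The prior is denoted by $\Pi_M$, and the posterior given $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ by $\Pi_M(\cdot|\mathcal D_n)$.

\subsection{Support and posterior consistency}

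Let $f^*_0,\dots,f^*_P$ be densities on $\R$ with quantile functions $Q^{*0},\dots,Q^{*P}$. The observations are i.i.d., and the true conditional quantile function is $Q_x^*=\sum_p\lambda_p(x)Q^{*p}$. It corresponds to a density $f^*(\cdot|x)$; see the Appendix. We use three conditions, in which $\ell(t)=\log\{t/(1-t)\}$.
\begin{description}
\item[(X)] $P_X(S)=1$, and $P_X$ is not concentrated on a hyperplane.
\item[(R)] There is $\kappa<\infty$ such that, for $\pi$-almost every $\theta$, each $H^p$ has a derivative $h^p>0$ with
\[
|\log h^p(t)-\log h^p(t')|\le\kappa\,|\ell(t)-\ell(t')|,\qquad t,t'\in(0,1).
\]
\item[(K)] The set $\Theta_0=\{\theta: d_{KL}(f_p^*,g^p)<\infty\text{ for all }p\}$ has $\pi(\Theta_0)>0$.
\end{description}
Condition (X) admits discrete covariates. Condition (R) is the tail condition of Cs\"org\H{o} and R\'ev\'esz (1978), imposed on the prior only. It holds with $\kappa=1$ for all log-concave centring densities, because $1/h^p$ is then concave and positive. It also holds for generalized Pareto centring with a bounded shape parameter. Under Normal centring, whatever the hyperprior, (K) says that each $f_p^*$ has finite variance and $\int f_p^*\log^+f_p^*<\infty$.

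\begin{proposition}\label{support}
Assume (X), (R), (K) and $\sum_m1/a_m<\infty$. Then $\Pi_\infty\{f:d_{KL}(f^*,f)<\epsilon\}>0$ for every $\epsilon>0$.
\end{proposition}

For comparison, the support theorem of Hjort and Walker (2009) for a single Beta pyramid uses $\sum_m a_m^{-1/2}<\infty$, a bounded density and a smoothness condition. Our main result is the following.

\begin{proposition}\label{main}
Assume (X), (R) and (K), take either likelihood, and let $M_n\to\infty$. Define
\[
\rho_n=\sum_{m=1}^{M_n}\frac{1}{a_m+n2^{-m}} .
\]
\begin{enumerate}
\item[(i)] If $\rho_n\to0$, then for every $\epsilon>0$ there is $c>0$ such that, almost surely, for all large $n$,
\[
\Pi_{M_n}\big(d_H(f^*,f)>\epsilon\mid\mathcal D_n\big)\le e^{-cn}.
\]
\item[(ii)] If $\rho_n\not\to0$, there are $\epsilon,c>0$ and a nonrandom infinite set $\mathcal N$ of integers such that, almost surely, for all large $n\in\mathcal N$,
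\[
\Pi_{M_n}\big(d_H(f^*,f)\le\epsilon\mid\mathcal D_n\big)\le e^{-cn}.
\]
\end{enumerate}
In particular, the posterior is Hellinger consistent at $f^*$ if and only if $\rho_n\to0$.
\end{proposition}

Informally, a weight at level $m$ has prior precision of order $a_m$ and is informed by about $n2^{-m}$ observations, so $\rho_n$ measures the variance left in the log density. Since $\rho_n\le2^{M_n+1}/n$, the condition $2^{M_n}/n\to0$ is always sufficient.

The proof of (i) follows the testing scheme of Schwartz (1965). It uses partitions with a small multiple of $n$ cells, as in Barron (1989), and sets of the type introduced by Yatracos (1985). Part (ii) compares the prior mass of a ball with a lower bound on the marginal likelihood, a principle used for rates by Castillo (2008). The work specific to pyramids is to show that nearby densities have prior mass at least $\exp(-C2^L)$, where $L$ is the level beyond which little prior variance remains, while a sufficiently small ball has mass below $\exp(-C'2^L)$ for any prescribed $C'$.

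\section{Examples}

\textbf{Polynomial weights.} Let $a_m=cm^\alpha$ and $M_n\to\infty$. Proposition \ref{main} gives the following table.
\begin{center}
\begin{tabular}{ll}
\hline
Weights & Hellinger consistency holds exactly when\\
\hline
$\alpha=0$ & $2^{M_n}/n\to0$\\
$0<\alpha\le1$ & $(M_n-\log_2n)^+=o\big((\log n)^\alpha\big)$\\
$\alpha>1$ & always, including $M_n=\infty$\\
\hline
\end{tabular}
\end{center}
For the first row, use the last term of $\rho_n$. For the others, put $l=\lceil\log_2n\rceil$. The terms with $m\le l$ have sum tending to zero, by dominated convergence, and the remaining sum is comparable to $v(l,M_n)$. This lies between constant multiples of $\min\{(M_n-l)^+,l\}/l^\alpha$ and $(M_n-l)^+/l^\alpha$, and it tends to zero when $\alpha>1$.

For Beta weights, the absolute continuity assumed by Rodrigues et al.\ (2016) amounts to $\sum_m1/a_m<\infty$. In that whole range $\rho_n\to0$ automatically, so their growth restriction can be deleted.

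\medskip
\noindent\textbf{The default prior.} On a dyadic grid, the default specification of PQR has $a_m=2m$, Normal centring with Normal and Gamma hyperpriors, and Likelihood II. Under (X) and (K) it is consistent if and only if
\[
\limsup_{n\to\infty}M_n/\log_2n\le1 .
\]
Thus $n$ or $n(\log n)^{10}$ quantile levels give consistency, and $n^{1.01}$ levels do not.

Condition (K) holds for the three univariate simulation designs of Rodrigues et al.\ (2016), all of which have unbounded support. In their Design 2, the quantile density at the pyramid location $x=-1$ is $1/\min(\tau,1-\tau)-2$. It vanishes at $\tau=1/2$, so the density is unbounded. Its logarithm is integrable and the tails are exponential, so (K) still applies.

\section{Discussion}

Within the class (K), consistency of PQR depends only on the weights and the depth. In case (ii) the posterior is inconsistent even at a Normal linear model. This is a statement about densities, and we do not claim that the quantile planes themselves are then estimated inconsistently.

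Like the theory of Rodrigues et al.\ (2016), ours concerns dyadic levels and covariates inside the simplex $S$. Their statement allows other weight distributions and any absolutely continuous centring quantile function, and the latter need not satisfy (R). The truncated Normal centring that they suggest does satisfy (R), and any bounded density on the truncation interval then satisfies (K).

The Beta form is not essential for Propositions \ref{support} and \ref{main}(i). Their proofs use only independent weights with full support, mean $1/2$, variance at most $1/a_m$, some finite negative moment of $V_{mj}$ and of $1-V_{mj}$, and a uniform bound $\PP(|2V_{mj}-1|\le t)\ge c_0t$ for $0<t<1$.

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item An, H. and MacEachern, S. N. (2023). A process of dependent quantile pyramids. arXiv:2306.02126.
\item Barron, A. R. (1989). Uniformly powerful goodness of fit tests. \emph{Ann. Statist.} 17, 107--124.
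\item Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27, 536--561.
\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 1281--1299.
\item Castillo, I. (2017). P\'olya tree posterior distributions on densities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53, 2074--2102.
\item Corr\^ea, F., Stern, R. B. and Stern, J. M. (2025). Kullback--Leibler consistency of $p$-dimensional P\'olya tree posteriors and differential entropy estimation. Preprint.
\item Cs\"org\H{o}, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. \emph{Ann. Statist.} 6, 882--894.
\item Hjort, N. L. and Walker, S. G. (2009). Quantile pyramids for Bayesian nonparametrics. \emph{Ann. Statist.} 37, 105--131.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
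\item Kraft, C. H. (1964). A class of distribution function processes which have derivatives. \emph{J. Appl. Probab.} 1, 385--388.
\item Lavine, M. (1994). More aspects of P\'olya tree distributions for statistical modelling. \emph{Ann. Statist.} 22, 1161--1176.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\item Rodrigues, T., Dortet-Bernadet, J.-L. and Fan, Y. (2016). Pyramid quantile regression. arXiv:1606.05407; \emph{J. Comput. Graph. Statist.} 28 (2019), 732--746.
\item Rodrigues, T., Dortet-Bernadet, J.-L. and Fan, Y. (2017). Noncrossing simultaneous Bayesian quantile curve fitting. arXiv:1711.09317.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\item Tokdar, S. T. and Kadane, J. B. (2012). Simultaneous linear quantile regression: a semiparametric Bayesian approach. \emph{Bayesian Anal.} 7, 51--72.
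\item Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.
\item Yang, Y. and Tokdar, S. T. (2017). Joint estimation of quantile planes over arbitrary predictor spaces. \emph{J. Amer. Statist. Assoc.} 112, 1107--1120.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.
\end{description}}

\section*{Appendix}

\subsection*{Notation and preliminary facts}

Since $d_H^2(f^*,f)\le\|f-f^*\|_1\le2d_H(f^*,f)$, we work with the $L^1(\nu)$ norm. Probabilities and expectations under $f^*$ and $f$ are written $\PP^*,\E^*$ and $\PP_f,\E_f$. Derivatives of $Q$, $H$ and $U$ are written $q$, $h$ and $u$, with the same indices. We discard the $\pi$-null set on which (R) fails. The inequality in (R) passes to positive linear combinations, and so to $h_x$.

Recall that a distribution with quantile function $Q$ has a density $\psi$ if and only if the a.e.\ derivative $q$ is a.e.\ positive, and that then $\psi(Q)q=1$ a.e. The function $Q$ need not be absolutely continuous. In particular $f^*(\cdot|x)$ exists for all $x\in S$.

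In a pyramid of depth $M$ we set $V_{mj}=1/2$ for $m>M$. For finite $L$, factor its slope as $u=u_Lw$. The restrictions of $w$ to the level-$L$ intervals have average $1$, and they are independent of each other and of the first $L$ levels. Moreover,
\begin{equation}\label{var}
\E\{w(\tau)-1\}^2\le e^{v(L,M)}-1 .
\end{equation}

Put $U_x=H_x^{-1}\circ Q_x$. It lies between $\min_pU^p$ and $\max_pU^p$, and a.e.
\begin{equation}\label{ux}
u_x=\frac{\sum_p\lambda_p(x)h^p(U^p)u^p}{\sum_p\lambda_p(x)h^p(U_x)},\qquad
e^{-\kappa\Gamma}\min_pu^p\le u_x\le e^{\kappa\Gamma}\max_pu^p,
\end{equation}
where $\Gamma=\max_{p,p'}|\ell(U^p)-\ell(U^{p'})|$. This holds for arbitrary increasing functions $U^p:(0,1)\to(0,1)$.

Let $\hat U_x=U_x$ for Likelihood I, and let $\hat U_x$ be the level-$M$ linear interpolant of $U_x$ for Likelihood II. In both cases $f(\cdot|x)$ has the locally absolutely continuous quantile function $H_x\circ\hat U_x$, with derivative
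\[
\hat q_x=h_x(\hat U_x)\hat u_x .
\]
At its $\tau$-th quantile, $g/f=\hat u_x(\tau)$. The functions $\hat q_x$ and $q_x$ have the same average on each level-$M$ interval.

For fixed $r\ge2$, let $e^{-\Lambda_r}$ be the smallest increment of any of $U^0,\dots,U^P$ over a level-$r$ interval. Each increment is a product of $r$ independent factors with finite moments of order $-a_0/2$. Hence
\begin{equation}\label{tail}
\Pi_M(\Lambda_r>t)\le C_re^{-a_0t/2},\qquad
|\ell(U^p)|,\ |\ell(U_x)|\le\Lambda_r\ \text{ on }[2^{-r},1-2^{-r}].
\end{equation}

\begin{lemma}\label{conv}
Let $\psi_i,\psi$ be densities on $\R$ with quantile functions $Q_i,Q$. Then $\|\psi_i-\psi\|_1\to0$ if and only if $Q_i\to Q$ and $q_i\to q$ in measure on $(0,1)$.
\end{lemma}

\begin{proof}
Suppose $\|\psi_i-\psi\|_1\to0$. Then $Q_i\to Q$ a.e. Given $\eta>0$, choose a continuous $\chi$ with $\int_{\{|\chi-\psi|>\eta\}}\psi\le\eta$. Then $\int_{\{|\chi-\psi_i|>2\eta\}}\psi_i\le\eta+o(1)$. So $|\chi(Q)-1/q|\le\eta$ and $|\chi(Q_i)-1/q_i|\le2\eta$ outside a set of measure $2\eta+o(1)$. As $\chi(Q_i)\to\chi(Q)$ a.e.\ and $\eta$ is arbitrary, $q_i\to q$ in measure.

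Conversely, take a continuous $\chi\ge0$ with $\|\chi-\psi\|_1\le\eta$. By bounded convergence,
\[
\int\min(\psi_i,\chi)=\int_0^1\min\{1,\chi(Q_i)q_i\}\longrightarrow\int_0^1\min\{1,\chi(Q)q\}=\int\min(\psi,\chi)\ge1-\eta .
\]
Thus $\liminf\int\min(\psi_i,\psi)\ge1-2\eta$.
\end{proof}

\subsection*{Proof of Proposition \ref{support}}

We prove a quantitative statement that also applies to finite pyramids.

\begin{lemma}\label{mass}
Let $\theta\in\Theta_0$ and $\epsilon>0$. There are a function $b(x,y)\ge0$ and positive constants $L_0,s,C$ such that $\log(f^*/b)$ is $\PP^*$-integrable, $\E^*\log(f^*/b)\le\epsilon$, and
\[
\Pi_M\big(\E^*[b/f]\le1+\epsilon\mid\theta\big)\ge e^{-C2^L}
\]
whenever $L$ is finite, $L_0\le L\le M$ and $v(L,M)\le s$.
\end{lemma}

On this event, Jensen's inequality gives $d_{KL}(f^*,f)\le\epsilon+\log(1+\epsilon)$. Taking $M=\infty$ and $L$ large, and integrating over $\Theta_0$, proves Proposition \ref{support}.

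\begin{proof}[Proof of Lemma \ref{mass}]
\emph{Step 1: approximation of $f^*$.} Since $d_{KL}(f_p^*,g^p)<\infty$, the function $U^{*p}=(H^p)^{-1}\circ Q^{*p}$ is well defined and strictly increasing from $(0,1)$ into $(0,1)$. The divergence equals $-\int_0^1\log u^{*p}$, and $\int_0^1 u^{*p}\le1$, so $\log u^{*p}$ is integrable. So is $\ell(U^{*p})$, by the entropy inequality
\[
\tfrac12\int_0^1|\ell(U^{*p})|\le d_{KL}(f_p^*,g^p)+\log\int_0^1e^{|\ell(t)|/2}dt<\infty .
\]
Let $U_k^{*p}$ be the level-$k$ linear interpolant of $U^{*p}$, with end values $0$ and $1$. Let $f_k$ be the Likelihood I density obtained by using these functions in (\ref{model}). We claim that $d_{KL}(f^*,f_k)\to0$.

At every point of differentiability of $U^{*p}$ we have $U_k^{*p}\to U^{*p}$ and $u_k^{*p}\to u^{*p}$. Lemma \ref{conv}, applied at each $x$, gives $\|f_k-f^*\|_1\to0$. Hence $\log(f^*/f_k)\to0$ in $\PP^*$-probability. It suffices to show that $\log^+(f^*/g)$ is integrable and that the functions $\log^+(g/f_k)$ are uniformly integrable.

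Write $Y=Q_X^*(T)$ with $T$ uniform and independent of $X$. By (\ref{ux}),
\[
\log^+\frac{f^*}{g}(X,Y)\le\sum_p\big\{\kappa|\ell(U^{*p}(T))|+|\log u^{*p}(T)|\big\},
\]
which is integrable. Next, $Y$ is the $T_k$-th quantile of $f_k(\cdot|X)$ for some $T_k$ in the same level-$k$ interval as $T$. If $\Gamma_k$ is the function $\Gamma$ formed from the $U_k^{*p}$, then
\[
\log^+\frac{g}{f_k}(X,Y)\le\kappa\Gamma_k(T_k)+\sum_p\log^+u_k^{*p}(T).
\]
The sum is bounded in $L^2$, because $\int u_k^{*p}=1$.

To bound $\Gamma_k$, we check that $U_k^{*p}(T_k)/U_k^{*p'}(T_k)\le1/U^{*p'}(T/2)$. On the first level-$k$ interval the ratio equals its value at $2^{-k}$, and $2^{-k}\ge T$. Any other level-$k$ interval containing $T$ has left endpoint at least $T/2$. The symmetric argument applies to $1-U_k^{*p}$. Therefore
\[
\Gamma_k(T_k)\le-\sum_p\Big[\log U^{*p}(T/2)+\log\{1-U^{*p}((1+T)/2)\}\Big].
\]
The right side is integrable and free of $k$, and the claim follows.

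Fix $k$ and $R$ so large that $b=f_k\min(1,Rg/f^*)$, with $b=0$ where $f^*=0$, satisfies
\[
\E^*\log(f^*/b)=d_{KL}(f^*,f_k)+\E^*\log^+\{f^*/(Rg)\}\le\epsilon .
\]
From here on, integrals are over $\{g>0\}$. We have
\begin{equation}\label{bf}
\E^*[b/f]=\int\min(f^*,Rg)\frac{f_k}{f}\,d\nu\le1+R\int g\,\Big|\frac{f_k}f-1\Big|\,d\nu .
\end{equation}

\emph{Step 2: an event of large enough prior mass.} For $0<\eta\le1/2$, impose the following independent requirements on each pyramid.
\begin{enumerate}
\item[(a)] $\sup|u_k^p/u_k^{*p}-1|\le\eta$.
\item[(b)] $|2V_{mj}-1|\le\eta2^{m-L-1}$ for all $k<m\le L$ and all $j$.
\item[(c)] $\|w^p-1\|_2\le\eta$, and for all $m>L$ the ratios $u_m^p(0+)/u_L^p(0+)$ and $u_m^p(1-)/u_L^p(1-)$ lie in $[1/2,3/2]$.
\end{enumerate}
Requirement (a) has a positive probability that is free of $L$ and $M$. For $V\sim\mathrm{Beta}(a,a)$, the probability $\PP(|2V-1|\le t)$ increases with $a$, so it is at least $c_0t$ for $a\ge a_0$ and $t<1$. Minus the log probability of (b) is therefore at most
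\[
\sum_{m\le L}2^{m-1}\big\{\log(1/(c_0\eta))+(L+1-m)\log2\big\}\le C_\eta2^L .
\]
By (\ref{var}), Markov's inequality and Doob's maximal inequality, (c) fails with probability at most $(\eta^{-2}+8)(e^{v(L,M)}-1)$. This is below $1/2$ when $v(L,M)\le s$, for a suitable $s=s(\eta)$. The whole event thus has probability at least $e^{-C2^L}$.

On this event, for a constant $B_k$ free of $\eta$, $L$ and $M$,
\begin{equation}\label{near}
\|u^p-u_k^{*p}\|_2\le B_k\eta,\qquad\sup_{0<\tau<1}|\ell(U^p(\tau))-\ell(\tau)|\le B_k .
\end{equation}
For the first bound, note that (b) gives $1-\eta\le u_L^p/u_k^p\le e^\eta$. For the second, $U^p(2^{-m})=2^{-m}u_m^p(0+)$ is comparable to $2^{-m}$ for all $m$. By monotonicity $U^p(\tau)$ is comparable to $\tau$, and likewise $1-U^p(\tau)$ to $1-\tau$.

\emph{Step 3: continuity.} It remains to show that the last integral in (\ref{bf}) is at most $\epsilon/R$ under (\ref{near}), once $\eta$ is small and $M$ is large. Take any sequence of pyramids satisfying (\ref{near}) with $\eta\to0$ and $M\to\infty$. Let $U_{k,x}$ be the function $U_x$ formed from the $U_k^{*p}$.

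The $U^p$ converge uniformly and $\Gamma\le2B_k$. So the coefficients of the $u^p$ in (\ref{ux}) are bounded and converge pointwise. Hence $u_x\to u_{k,x}$ in $L^2$ for each $x$, with norms bounded uniformly in $x$. Averaging over level-$M$ intervals is a contraction of $L^2$ that tends strongly to the identity, so also $\hat u_x\to u_{k,x}$ in $L^2$. Lemma \ref{conv} gives $f(\cdot|x)\to f_k(\cdot|x)$ in $L^1$, and furthermore
\[
\int\frac{g^2}{f}\,dy=\int_0^1\hat u_x^2\longrightarrow\int_0^1u_{k,x}^2=\int\frac{g^2}{f_k}\,dy .
\]
By Scheff\'e's lemma and bounded convergence in $x$, $g^2/f\to g^2/f_k$ in $L^1(\nu)$. Finally, $f_k/g$ is bounded by (\ref{ux}), and
\[
g\,|f_k/f-1|=(f_k/g)\,|g^2/f-g^2/f_k| . \qedhere
\]
\end{proof}

\subsection*{The marginal likelihood}

For $s>0$ let $L_n(s)=\min\{L\ge0:v(L,M_n)\le s\}$. This is finite, at most $M_n$, and nonincreasing in $s$. For every finite $L$,
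\[
\rho_n\le 2^{L+1}/n+v(L,M_n),\qquad v(L,M_n)\le\{1+n2^{-L}/a_0\}\rho_n .
\]
Consequently
\begin{equation}\label{equiv}
\rho_n\to0\quad\Longleftrightarrow\quad2^{L_n(s)}/n\to0\ \text{ for every }s>0 .
\end{equation}
Put $R_n(f)=\prod_{i\le n}(f/f^*)(X_i,Y_i)$ and $D_n=\int R_n\,d\Pi_{M_n}$. The posterior mass of a set $\mathcal A$ is $D_n^{-1}\int_{\mathcal A}R_n\,d\Pi_{M_n}$.

\begin{lemma}\label{denom}
Let $M_n\to\infty$. For every $\epsilon>0$ there are $s,C>0$ such that, almost surely, $D_n\ge\exp\{-C2^{L_n(s)}-\epsilon n\}$ for all large $n$.
\end{lemma}

\begin{proof}
Fix $\theta\in\Theta_0$ and apply Lemma \ref{mass} with $L=\max\{L_0,L_n(s)\}$. Let $\Pi_n'$ be the prior conditioned on $\theta$ and on the event of that lemma. The variable $W_n=\int\prod_i(b/f)(X_i,Y_i)\,d\Pi_n'$ has mean at most $e^{n\epsilon}$. By Markov's inequality and the Borel--Cantelli lemma, $W_n\le e^{2n\epsilon}$ eventually. By the strong law, $\prod_i(b/f^*)(X_i,Y_i)\ge e^{-2n\epsilon}$ eventually. Jensen's inequality then gives, almost surely for large $n$,
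\[
D_n(\theta):=\int R_n\,d\Pi_{M_n}(\cdot|\theta)\ge e^{-C2^L}\,W_n^{-1}\prod_i\frac b{f^*}(X_i,Y_i)\ge e^{-C2^L-4n\epsilon}.
\]
The constants depend on $\theta$. For $j\ge1$, let $\Theta_j$ be the measurable set of $\theta$ for which, almost surely, $D_n(\theta)\ge\exp\{-j2^{L_n(1/j)}-4n\epsilon\}$ eventually. These sets cover $\Theta_0$, so $\pi(\Theta_j)>0$ for some $j$. By Fubini's theorem and Fatou's lemma, almost surely
\[
\liminf_nD_n\exp\{j2^{L_n(1/j)}+4n\epsilon\}\ge\pi(\Theta_j).
\]
This proves the lemma with $5\epsilon$ in place of $\epsilon$.
\end{proof}

\subsection*{Proof of Proposition \ref{main}(i)}

Fix $0<\epsilon<1$ and let $\mathcal A=\{f:\int(f-f^*)^+d\nu>\epsilon\}$. We construct prior events $\mathcal S_n$ and $\{0,1\}$-valued tests $\varphi_n$ such that, for some $c>0$ and all large $n$,
\begin{equation}\label{tests}
\Pi_{M_n}(\mathcal S_n^c)\le e^{-cn},\qquad\E^*\varphi_n\le e^{-cn},\qquad\sup_{\mathcal A\cap\mathcal S_n}\E_f(1-\varphi_n)\le e^{-cn}.
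\end{equation}
These bounds give $\E^*[(1-\varphi_n)\int_{\mathcal A}R_n\,d\Pi_{M_n}]\le2e^{-cn}$. By Borel--Cantelli, eventually $\varphi_n=0$ and $\int_{\mathcal A}R_n\,d\Pi_{M_n}\le e^{-cn/2}$. Lemma \ref{denom} and (\ref{equiv}) give $D_n\ge e^{-cn/4}$ eventually, and (i) follows.

Take $\eta=2^{-r}\le\epsilon/20$ and $K=15/\eta$. Choose an integer $A$ such that $\nu(E)\le(2K+2)/A$ implies $\PP^*(E)\le\eta$. A constant $\eta'>0$ depending only on $\eta$ and $\kappa$ is fixed in Step 2, and $\delta>0$ is fixed in Step 5. Set
\[
L=\lceil\log_2(\delta n)\rceil,\qquad N=A2^L,\qquad\gamma=\delta\min\Big\{\frac{\eta\eta'}{2P+4},\frac1{24K}\Big\}.
\]
Intervals and grid points in $[\eta,1-\eta]$ are called central.

\medskip
\emph{Step 1: the events $\mathcal S_n$.} Call a level-$L$ interval rough if the average of $\sum_p|w^p-1|$ over it exceeds $\eta'$. Let $\mathcal S_n$ be the event that $\Lambda_r\le\gamma n$ and that at most $\eta2^L$ intervals are rough. By (\ref{equiv}), $v(L,M_n)\to0$. By (\ref{var}), the intervals are rough independently with probability tending to zero. Hoeffding's inequality and (\ref{tail}) give, for large $n$,
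\[
\Pi_{M_n}(\mathcal S_n^c)\le e^{-\eta^2\delta n/2}+C_re^{-a_0\gamma n/2}.
\]
We work on $\mathcal S_n$ from now on.

\medskip
\emph{Step 2: reduction to at most $2^L$ cells.} We call Likelihood II with $M_n<L$ the shallow case. In that case put $L'=M_n$ and $\omega(x,y)=e^{-z^2/2}$, where $z=(y-\mu_x)/\sigma_x$. In every other case put $L'=L$ and $\omega=1$. Let $I_j(x)$ be the image under $Q_x$ of the $j$th level-$L'$ interval $\Delta_j$. For central $\Delta_j$ define
\begin{equation}\label{fbar}
\bar f(y|x)=2^{-L'}\omega(x,y)\Big/\int_{I_j(x)}\omega(x,y')\,dy',\qquad y\in I_j(x),
\end{equation}
and set $\bar f=0$ elsewhere. We claim that $\|f-\bar f\|_1\le7\eta$. In the shallow case the distance is $2\eta$.

In the other cases, fix $x$. Call a central $\Delta_j$ good if it is not rough and each of the $P+2$ functions $\ell(U^0),\dots,\ell(U^P),\ell(U_x)$ increases by at most $\eta'$ on it. By (\ref{tail}), the number of central intervals that are not good is at most
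\[
\eta2^L+2(P+2)\gamma n/\eta'\le2\eta2^L .
\]
On a good interval, let $c_j$ be the limit of $\sum_p\lambda_p(x)h^p(U^p)u_L^p$ at the left endpoint. Since $q_x=\sum_p\lambda_p(x)h^p(U^p)u_L^pw^p$, condition (R) shows that the average of $|q_x-c_j|$ is at most $c_j(e^{\kappa\eta'}-1+\eta')$. For Likelihood I, $\hat q_x=q_x$. For Likelihood II, on each level-$M_n$ subinterval, $\hat q_x$ is within a factor $e^{\kappa\eta'}$ of the average of $q_x$ over that subinterval. Let $\bar q_j$ be the average of $\hat q_x$ over $\Delta_j$. If $\eta'$ is small enough, then in both cases
\[
\int_{I_j(x)}|f-\bar f|\,dy=\int_{\Delta_j}|1-\hat q_x/\bar q_j|\,d\tau\le\eta2^{-L}.
\]
So the good cells contribute at most $\eta$, the other central cells at most $4\eta$, and the tails $2\eta$. This proves the claim.

\medskip
\emph{Step 3: planes far from the origin.} By (X), $\E|\sum_p\lambda_p(X)t_p|$ is a norm on $\R^{P+1}$. It is therefore at least $2c_X\max_p|t_p|$ for some $c_X>0$. As the integrand is at most $\max_p|t_p|$,
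\[
P_X\Big(\Big|\sum_p\lambda_p(X)t_p\Big|\ge c_X\max_p|t_p|\Big)\ge c_X .
\]
Choose $B$ with $\PP^*(|Y|>c_XB)\le c_X\eta/2$. If $|Q^p(\eta)|$ or $|Q^p(1-\eta)|$ exceeds $B$ for some $p$, then $\PP_f(|Y|>c_XB)\ge c_X\eta$. Consider the test that rejects when the proportion of observations with $|Y_i|>c_XB$ exceeds $3c_X\eta/4$. Against all such $f$, both its error probabilities are at most $e^{-nc_X^2\eta^2/8}$. We may therefore assume that $|Q^p|\le B$ on $[\eta,1-\eta]$ for all $p$.

\medskip
\emph{Step 4: rounding.} Round the central values $Q^p(j2^{-L'})$ down to multiples of $1/N$. This gives ordered planes $\tilde Q_j(x)$, each within $1/N$ of the original, and cells $\tilde I_j(x)$. The rounded sequences are monotone in $j$, so there are at most $2^{(P+1)(2BN+2^L+2)}$ possibilities.

In the shallow case, also round $\mu^p$ and $\sigma^p$ up to multiples of $n^{-2}$, and let $\tilde\omega$ be the resulting version of $\omega$. In the other cases put $\tilde\omega=1$. To count the choices, note that $\Lambda_r\le\gamma n$ gives $|\Phi^{-1}(U^p)|\le\sqrt{2\gamma n}$ on $[\eta,1-\eta]$ and $U^p(1-\eta)-U^p(\eta)\ge e^{-\gamma n}$. Hence $\sigma^p\le2Be^{\gamma n}$ and $|\mu^p|\le B+\sigma^p\sqrt{2\gamma n}$. For large $n$ there are at most $(3n^2e^{2\gamma n})^{2P+2}$ choices of $\tilde\omega$. Altogether the number of rounded configurations is at most $e^{C_1\delta n}$ for large $n$, where $C_1$ does not depend on $\delta$.

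Define $\tilde f$ by (\ref{fbar}) with $\tilde I_j$ and $\tilde\omega$, omitting empty cells. Let $E$ be the set of $(x,y)$ such that $y$ is within $K/N$ of some $\tilde Q_j(x)$, or within $1/A$ of the lowest one. Then $\nu(E)\le(2K+2)/A$, so $\PP^*(E)\le\eta$. We claim that for large $n$
\begin{equation}\label{round}
|\tilde f-\bar f|\le2\eta\bar f\quad\text{outside }E .
\end{equation}
A point outside $E$ lies on the same side of each plane as of its rounded version. So either both functions vanish there, or $y\in I_j(x)\cap\tilde I_j(x)$ for some $j$, and $\tilde I_j(x)$ has length more than $2K/N$. Consider the second possibility. We check that on $I_j(x)\cup\tilde I_j(x)$
\begin{equation}\label{omega}
|\partial_y\log\omega|\le N/K,\qquad\tilde\omega/\omega=1+o(1)\ \text{ uniformly}.
\end{equation}

Only the shallow case needs an argument. The interval $[Q_x(\eta),Q_x(1-\eta)]$ has length at least $1/A-1/N\ge1/(2A)$, and $|z|\le\sqrt{2\gamma n}$ on it. Thus $1/\sigma_x\le4A\sqrt{2\gamma n}$, and $|z|\le3\sqrt{2\gamma n}$ within distance $1/N$ of that interval. This gives
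\[
|\partial_y\log\omega|=|z|/\sigma_x\le24A\gamma n\le N/K .
\]
Rounding changes $z$ by at most $n^{-2}(1+|z|)/\sigma_x=O(1/n)$, and hence changes $z^2$ by $O(n^{-1/2})$. This proves (\ref{omega}).

The cells $I_j(x)$ and $\tilde I_j(x)$ differ by two intervals of length at most $1/N$. Compare each with the piece of length $K/N$ at the corresponding end of $\tilde I_j(x)$. By (\ref{omega}),
\[
\Big|\int_{I_j(x)}\omega-\int_{\tilde I_j(x)}\omega\Big|\le\frac{2e^2}{K}\int_{\tilde I_j(x)}\omega\le\eta\int_{\tilde I_j(x)}\omega ,
\]
and (\ref{round}) follows.

\medskip
\emph{Step 5: the tests.} The set $G=E\cup\{\tilde f>f^*\}$ depends only on the rounded configuration. So it belongs to a nonrandom family $\mathcal G_n$ of at most $e^{C_1\delta n}$ sets. On $E$ we use $f-f^*\ge(f-f^*)^+-f^*$. Outside $E$ we use
\[
(f-f^*)1\{\tilde f>f^*\}\ge(f-f^*)^+-|f-\tilde f| .
\]
For $f\in\mathcal A$, Steps 2 and 4 give
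\[
\PP_f(G)-\PP^*(G)\ge\int(f-f^*)^+d\nu-\PP^*(E)-\int_{E^c}|f-\tilde f|\,d\nu\ge\epsilon-10\eta\ge\epsilon/2 .
\]
Reject when the empirical frequency of some $G\in\mathcal G_n$ exceeds $\PP^*(G)+\epsilon/4$. By Hoeffding's inequality, the two error probabilities are at most $e^{C_1\delta n-n\epsilon^2/8}$ and $e^{-n\epsilon^2/8}$. Take $\delta=\epsilon^2/(16C_1)$, and let $\varphi_n$ be the maximum of this test and that of Step 3. Then (\ref{tests}) holds. \hfill$\square$

\subsection*{Proof of Proposition \ref{main}(ii)}

\begin{lemma}\label{small}
For all $s,C>0$ there are $\epsilon>0$ and $L_0$ such that
\[
\Pi_M(\|f-f^*\|_1\le\epsilon)\le e^{-C2^L}
\]
whenever $L_0\le L<M<\infty$ and $v(L,M)\ge s$.
\end{lemma}

\begin{proof}
By (\ref{tail}) there is $C_2$ such that $\Pi_M(\Lambda_2>C_22^L)\le\frac12e^{-C2^L}$. We work on $\{\Lambda_2\le C_22^L\}$, with $L\ge3$. On $[1/4,3/4]$, let $\bar q^p$ and $\bar q_x$ be the averages of $q^p$ and $\hat q_x$ over level-$M$ intervals. For both likelihoods, $\bar q_x=\sum_p\lambda_p(x)\bar q^p$.

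\medskip
\emph{Step 1: reduction to one pyramid.} We claim that for each $\zeta>0$ there are $\epsilon$ and $L_0$ such that $L\ge L_0$ and $\|f-f^*\|_1\le\epsilon$ imply
\begin{equation}\label{fit}
\mathrm{Leb}\big\{\tau\in[1/4,3/4]:|\log\bar q^0(\tau)-\log q^{*0}(\tau)|>\zeta\big\}\le\zeta .
\end{equation}
Take any sequence of parameter values, with $\theta$ allowed to vary, along which $L\to\infty$ and $\|f-f^*\|_1\to0$. Along a subsequence, $f(\cdot|x)\to f^*(\cdot|x)$ in $L^1$ for $P_X$-almost every $x$. By (X), this holds at $P+1$ affinely independent points. At each of them $\hat q_x\to q_x^*$ in measure, by Lemma \ref{conv}.

Choose level-$M$ step functions $\chi_M$ that converge in measure to $\log q_x^*$. Then, on all but a vanishing fraction of the level-$M$ intervals, $\log\hat q_x-\chi_M$ is $o(1)$ outside a vanishing fraction of the interval. By (R) and (\ref{tail}), the oscillations of $\log\hat q_x$ inside the level-$M$ intervals of $[1/4,3/4]$ sum to at most
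\[
2\kappa(P+1)\Lambda_2\le2\kappa(P+1)C_22^M .
\]
So for each $K$ the oscillation is at most $K$ on all but a fraction $O(1/K)$ of these intervals. On an interval with both properties, $\log\bar q_x-\chi_M=o(1)$. Since $K$ is arbitrary, $\bar q_x\to q_x^*$ in measure. Solving the linear system given by the $P+1$ points yields $\bar q^0\to q^{*0}$ in measure. As $q^{*0}>0$ a.e., the claim follows.

\medskip
\emph{Step 2: anti-concentration of $\log w$.} There is a function $\Omega(z)$, depending only on $s$ and $a_0$ and tending to $0$ as $z\downarrow0$, such that
\begin{equation}\label{anti}
\sup_{c\in\R}\Pi_M(|\log w(\tau)-c|\le z)\le\Omega(z).
\end{equation}
Indeed, $\log w(\tau)$ is a constant plus a sum of independent variables $\log V_m$, $L<m\le M$, with $V_m\sim\mathrm{Beta}(a_m,a_m)$. Suppose that some $a_m<1$, and condition on the other terms. The event confines $V_m$ to an interval of length at most $2z$. Its density is at most a constant times $\{t(1-t)\}^{a_0-1}$, which is integrable, and this gives the bound.

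Otherwise each $\log V_m$ has a log-concave density, proportional to $e^{a_my}(1-e^y)^{a_m-1}$ on $y<0$. Its variance is
\[
\sum_{i\ge0}\{(a_m+i)^{-2}-(2a_m+i)^{-2}\}\ge\frac1{2a_m}.
\]
The sum is then log-concave with variance at least $s/2$. A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lov\'asz and Vempala, 2007, Lemma 5.5). This proves (\ref{anti}).

\medskip
\emph{Step 3: anti-concentration of $\log\bar q^0$.} Condition on $\theta$ and on the first $L$ levels, which determine $\Lambda_2$. There are $2^{L-1}$ level-$L$ intervals in $[1/4,3/4]$. On at least $2^{L-2}$ of them, $\ell(U^0)$ increases by at most $8C_2$. Call these tame. On a tame interval with left endpoint $\tau_0$, write
\[
U^0(\tau_0+2^{-L}t)=\alpha+\beta W(t),\qquad0\le t\le1 .
\]
Here $\alpha$ and $\beta$ are fixed by the conditioning, and $W$ is a pyramid of depth $d=M-L$ with slope $W'(t)=w^0(\tau_0+2^{-L}t)$. The pyramids $W$ of different intervals are independent. Both $\beta/\alpha$ and $\beta/(1-\alpha-\beta)$ are at most $e^{8C_2}$. So by (R), the function $\psi(y)=\log h^0(\alpha+\beta y)$ is Lipschitz on $[0,1]$ with constant $K'=2\kappa e^{8C_2}$. If $(t^-,t^+]$ is the level-$d$ interval containing $t$, then
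\begin{equation}\label{qbar}
\bar q^0(\tau_0+2^{-L}t)=2^M\beta\int_{W(t^-)}^{W(t^+)}e^{\psi(y)}dy .
\end{equation}

Let $t_0$ be a negative power of $2$, and let $0<t<t_0$. We bound the conditional probability that the logarithm of (\ref{qbar}) lies within $z$ of a given number.

If $2^{-d}\le t_0$, then $t^+\le t_0$. The logarithm differs from a constant plus $\log W'(t)$ by at most $K'W(t_0)$. Since $\E W(t_0)=t_0$, the probability is at most $\sqrt{t_0}+\Omega(z+K'\sqrt{t_0})$.

If $2^{-d}>t_0$, then $t^-=0$ and $W(t^+)=2^{-d}W'(t)$. The logarithm is an increasing function of $\log W'(t)$ with derivative at least $e^{-K'}$. The probability is at most $\Omega(e^{K'}z)$.

Given $\xi\in(0,1/2)$, we can therefore choose $t_0$ and $z$ so that both bounds are at most $\xi$. The choice depends only on $\xi$, $K'$, $s$ and $a_0$.

\medskip
\emph{Step 4: counting.} Say that a tame interval fits if $|\log\bar q^0-\log q^{*0}|\le z$ on at least half of its initial segment of length $t_02^{-L}$. By Step 3, Fubini's theorem and Markov's inequality, each tame interval fits with conditional probability at most $2\xi$. These events are conditionally independent.

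Apply Step 1 with $\zeta=\min(z,t_0/16)$. A tame interval that does not fit contributes at least $t_02^{-L-1}$ to the measure in (\ref{fit}). So if $\|f-f^*\|_1\le\epsilon$, at most $2^{L-3}$ tame intervals fail to fit, and at least $2^{L-3}$ fit. This has conditional probability at most
\[
2^{2^L}(2\xi)^{2^{L-3}}\le\tfrac12e^{-C2^L},
\]
provided $\xi$ is small enough in terms of $C$ alone. Adding the probability of $\{\Lambda_2>C_22^L\}$ proves the lemma.
\end{proof}

Now suppose that $\rho_n\not\to0$. By (\ref{equiv}) there are $s,\delta>0$ and an infinite set $\mathcal N$ such that $2^{L_n(s)}\ge2\delta n$ for $n\in\mathcal N$. This remains true when $s$ is decreased, and so does the conclusion of Lemma \ref{denom}. We may thus use the same $s$ in both, with $\epsilon=1$ in the lemma. Put $L=L_n(s)-1$, so that $2^L\ge\delta n$. Then, for some constant $C_3$, almost surely
\[
D_n\ge e^{-C_32^L}\qquad\text{for all large }n\in\mathcal N .
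\]

By minimality of $L_n(s)$, we have $v(L,M_n)>s$. Since $L\to\infty$ along $\mathcal N$, this forces $\sum_m1/a_m=\infty$, so $M_n$ is finite. Lemma \ref{small} with $C=C_3+2$ provides an $\epsilon>0$ such that, for large $n\in\mathcal N$,
\[
\E^*\int_{\{\|f-f^*\|_1\le\epsilon\}}R_n\,d\Pi_{M_n}\le\Pi_{M_n}(\|f-f^*\|_1\le\epsilon)\le e^{-(C_3+2)2^L}.
\]
By Markov's inequality, the integral exceeds $e^{-(C_3+1)2^L}$ with probability at most $e^{-\delta n}$. By Borel--Cantelli, almost surely for all large $n\in\mathcal N$,
\[
\Pi_{M_n}\big(d_H(f^*,f)\le\epsilon/2\mid\mathcal D_n\big)\le\Pi_{M_n}\big(\|f-f^*\|_1\le\epsilon\mid\mathcal D_n\big)\le e^{-2^L}\le e^{-\delta n}.
\]
This proves (ii). \hfill$\square$

\end{document}
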